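# Transmission Counts of Switching Event-Triggered Control for Parabolic PDE Systems With Analytic Nonlinearities: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper counts the transmissions made by a switching event-triggered output feedback controller on a one-dimensional semilinear parabolic partial differential equation (PDE) as the waiting time $h$ tends to zero. We assume a real-analytic nonlinearity, no disturbance, a threshold $\epsilon\in(0,1)$, an uncontrolled output $y^0\not\equiv0$, and closed-loop states bounded in $H^1$ uniformly in $h$. First, the closed-loop output is approximated locally by polynomials with small relative error. This shows that a compact time interval not containing $0$ carries only $O(\ln(1/h))$ transmissions. Then, the total number on $[0,T]$ is proved to be $(2\sqrt{a/L}+o(1))h^{-1/2}$, where $L=-\ln(1-\sqrt\epsilon)$ and $a=-\limsup_{t\downarrow0}t\ln|y^0(t)|$. The constant does not depend on the gain or the actuators. For a Dirichlet rod with constant diffusivity, a nonnegative sensor and a nonnegative initial profile, it is proportional to the distance between their supports. Galerkin/neural-network models of fixed order miss this term, and so do truncations of linear plants with $o(h^{-1/2})$ modes. Finally, an example shows that analyticity cannot be weakened to infinite differentiability.

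**Index Terms**—Event-triggered control, parabolic partial differential equation systems, waiting time, transmission count, Galerkin method.

## I. Introduction

Diffusion and reaction processes are often controlled over networks, where each transmitted measurement has a cost. Event-triggered control lowers this cost by transmitting only after a sufficient change. Designs are available for semilinear diffusion equations [3], for boundary-controlled reaction–diffusion equations [4], [5], and for abstract linear systems [6], [7].

A relative threshold on the output can generate infinitely many events as the output approaches zero [2], [8]. A waiting time removes this Zeno behavior [2], [9]. In the switching mechanism of Selivanov and Fridman [2], the sensor is silent for a time $h$ after each event and then resumes testing the threshold. Sun, Zhang, Wu and Zhang [1] apply this mechanism to nonlinear parabolic PDE systems. They design the gain on a Galerkin model whose nonlinearity is a neural network (NN), and they report 127 events for $h=0.055$ and 77 for $h=0.110$.

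These numbers suggest a question. *How does the number of transmissions of the PDE depend on $h$, and does the reduced model predict it?*

The waiting time gives the bound $T/h+1$ on $[0,T]$, which is the count of periodic sampling. The infinite-dimensional results cited above concern stability, Zeno behavior and minimal dwell times. Finer information is known for finite-dimensional linear systems: inter-event times in the plane are analyzed in [10], [11], and traffic patterns in [12]. To the best of our knowledge, no bound of lower order than $1/h$ has been proved for the switching mechanism on a PDE.

There are two difficulties. The closed-loop output is not analytic in time, because the input jumps at instants that depend on $h$. Also, it need not satisfy any differential equation of finite order. The contributions, under Assumptions 1–3 below, are as follows:

- The count on $[\tau,T]$ is $O(\ln(1/h))$ for every $\tau>0$ (Theorem 2). If the states tend to zero uniformly and every mode is observable, this bound holds per unit time on $[\tau,\infty)$ (Theorem 3).
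- The count on $[0,T]$, multiplied by $\sqrt h$, has an explicit limit (Theorem 4). For a Dirichlet rod with nonnegative sensor and initial profile, the limit is also independent of the nonlinearity (Corollary 1).
- The corresponding limit is zero for fixed Galerkin/NN models, and for truncations of linear plants with $o(h^{-1/2})$ modes (Theorem 5).

The main tool, Theorem 1, is in the spirit of the similarity principle for generalized analytic functions [13], but treats a nonlocal inequality with delay. Its proof borrows the ideas of pseudoanalytic extension [14] and polynomial Carleman weights [15]. The distance in Corollary 1 comes from Varadhan's short-time asymptotics [16].

Section II collects three lemmas. Section III formulates the problem, and Section IV counts the transmissions. Section V gives two examples, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, or the length of an interval. For a function $g$, $g^\sharp(t)$ is the supremum of $|g|$ over the part of $[t-h,t]$ in its domain. We write $\bar\partial=\frac12(\partial_{\operatorname{Re}\zeta}+i\partial_{\operatorname{Im}\zeta})$, and $dA$ for area measure. Positive constants $C$ may change from line to line and never depend on $h$.

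## II. Preliminaries

In Lemmas 1 and 2, $q\ne0$ is a real polynomial of degree at most $n$, where $n\geq1$, with values in $\mathbb R$ or $\mathbb R^{n_y}$.

**Lemma 1.** For every compact interval $I$ there are $x_1,\dots,x_n\in I$ such that
$$|q(t)|\ge \max_I|q|\prod_{j=1}^n\frac{|t-x_j|}{2|I|},\qquad t\in I.\tag{1}$$
For $\theta>0$, the set $\{t\in I:|q(t)|\le\theta^n\max_I|q|\}$ is covered by $n$ intervals of total length at most $8\theta|I|$.

*Proof:* Projecting on the direction of a maximal value reduces (1) to scalar $q$. For a root $\zeta$, let $x$ be the nearest point of $I$ and put $\delta=|\zeta-x|$. Then
$$\frac{|t-\zeta|}{\max_{s\in I}|s-\zeta|}\ge\frac{\max(|t-x|,\delta)}{\delta+|I|}\ge\frac{|t-x|}{2|I|}.$$
Multiply over the roots and choose any remaining $x_j$ arbitrarily. The last assertion follows from Pólya's theorem [17]: the set $\{t\in\mathbb R:\prod_j|t-x_j|\le r^n\}$ consists of at most $n$ intervals of total length at most $4r$. ∎

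The next lemma is a maximal form of the Kolmogorov–Loomis inequality [18]. Its proof follows the classical harmonic-function argument.

**Lemma 2.** For every $\rho>0$ there is a union $B_\rho$ of at most $Cn$ intervals of length $\rho$, with $C$ depending only on $n_y$, such that
$$|q(s)-q(t)|\le\big(e^{2|s-t|/\rho}-1\big)|q(t)|,\qquad t\notin B_\rho,\ s\in\mathbb R.\tag{2}$$

*Proof:* It suffices to treat one nonconstant component. Reflect its roots into the closed lower half-plane. This gives a polynomial $P$ with $|P|=|q|$ on $\mathbb R$. In the upper half-plane, $\psi=i\rho P'/P$ has nonnegative real part. Hence $w=\operatorname{Re}[\psi/(1+\psi)]$ is harmonic there, continuous up to $\mathbb R$, and satisfies $0\le w\le1$. Moreover, $w>1/2$ exactly where $|\psi|>1$, poles included. Poisson's formula gives
$$\int_{\mathbb R}w=\pi\lim_{v\to\infty}v\,w(iv)\le\pi n\rho .$$

Let $U=\{\operatorname{Im}\zeta\ge0:w(\zeta)>1/2\}$, which is bounded, and let
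$$S=\bigcup_{\zeta\in U}[\operatorname{Re}\zeta-\operatorname{Im}\zeta,\ \operatorname{Re}\zeta+\operatorname{Im}\zeta].$$
The nontangential maximal function of a Poisson integral is of weak type $(1,1)$ [19, Ch. I]. Thus $S$ has measure at most $Cn\rho$.

By the maximum principle, each component of $U$ meets $\mathbb R$. The equation $|\psi|=1$ has at most $2n$ real solutions, so $U$ has at most $2n$ components. Each contributes one interval to $S$. We may therefore choose $B_\rho$ to contain the closed $\rho$-neighborhood of $S$.

If $t\notin B_\rho$, then $|P'/P|\le1/\rho$ on $[t-\rho,t+\rho]$ and on the cone $\operatorname{Im}\zeta\ge|\operatorname{Re}\zeta-t|$. Put $x=|s-t|/\rho$. For $x\le1$, integrating $q'/q=\operatorname{Re}(P'/P)$ gives (2). For $x\ge1$,
$$|q(s)|\le|P(s+i|s-t|)|\le e^{\sqrt2x}|q(t)|,$$
and $e^{\sqrt2x}+1\le e^{2x}-1$. ∎

**Lemma 3.** Let a vector function $F$ be holomorphic, with $|F|\le M$, in the disk with diameter $(s,s+r)$. If $|F|\le\mu\le M$ on $(s,s+\ell]$, then
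$$|F(x)|\le M(\mu/M)^{\ell/(\pi(x-s))},\qquad s+\ell<x\le s+r/2 .$$

*Proof:* The map $w=(\zeta-s)/(s+r-\zeta)$ sends the disk to the right half-plane and the segment to $(0,w_0]$, where $w_0\ge\ell/r$. Also $w(x)\le2(x-s)/r$. The map $\sqrt{w^2-w_0^2}$ shows that the segment has harmonic measure
$$\frac2\pi\arcsin\frac{w_0}{w(x)}\ge\frac{\ell}{\pi(x-s)}$$
at $x$. Apply the two-constants theorem [20] to the subharmonic function $\ln|F|$. ∎

## III. Problem Formulation

### A. Description of the Closed-Loop System

On a compact interval $\Omega=[\alpha_1,\alpha_2]$, consider the plant of [1] without disturbance:
$$\begin{aligned}\xi_t&=\mathscr A\xi+f(\xi)+b(p)u(t),\qquad \mathscr A\xi=z_1(p)\xi_p+(z_2(p)\xi_p)_p,\\ y(t)&=\mathscr C\xi(t)=\int_\Omega c(p)\xi(p,t)\,dp\in\mathbb R^{n_y}.\end{aligned}\tag{3}$$
Each endpoint carries a homogeneous Dirichlet, Neumann or Robin condition. The coefficients $z_1$ and $z_2>0$ are continuous, and the entries of $b$ and $c$ belong to $L^2(\Omega)$.

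Let $\mathscr H$ be $L^2(\Omega)$ with weight $\exp\int z_1/z_2$ and norm $\|\cdot\|$. In this space $\mathscr A$ is self-adjoint. It has simple eigenvalues $\lambda_1>\lambda_2>\cdots$, with $-\lambda_j\asymp j^2$ for large $j$, and orthonormal eigenfunctions $\phi_j$. Its form domain $\mathscr V$ consists of the $H^1$ functions vanishing at the Dirichlet endpoints. We fix $\xi(0)=\xi_0\in\mathscr V$ and use mild solutions.

Fix a gain $K$, a matrix $\Lambda>0$ and a threshold $\epsilon\in(0,1)$. The controller of [1], [2], acting on the measured output, is
$$u(t)=-Ky(t_k),\qquad t\in[t_k,t_{k+1}),\qquad t_0=0,\tag{4}$$
$$t_{k+1}=\min\{t\ge t_k+h:\ (y(t)-y(t_k))^T\Lambda(y(t)-y(t_k))\ge\epsilon\,y^T(t)\Lambda y(t)\},\tag{5}$$
with $\min\emptyset=\infty$. Let $N_h(J)$ be the number of events $t_k$ in $J$. The dependence of $\xi$, $y$ and $t_k$ on $h$ is suppressed.

Replacing $(c,K)$ by $(\Lambda^{1/2}c,K\Lambda^{-1/2})$, we take $\Lambda$ to be the identity. Put
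$$\sigma=\sqrt\epsilon,\qquad L=-\ln(1-\sigma).$$
Then
$$|y(t_{k+1})-y(t_k)|\ge\sigma|y(t_{k+1})|,\tag{6}$$
$$|y(t)-y(t_k)|<\sigma|y(t)|,\qquad t_k+h\le t<t_{k+1}.\tag{7}$$
In particular,
$$|u(t)|\le2\|K\|\,y^\sharp(t).\tag{8}$$

**Assumption 1.** The function $f$ is real analytic on $\mathbb R$, and $f(0)=0$.

**Assumption 2.** There are $T^*,R_0>0$ such that, for all small $h$, the solution exists on $[0,T^*]$ and satisfies $\|\xi(t)\|_{\mathscr V}\le R_0$ there.

**Assumption 3.** The output $y^0$ of (3) with $u\equiv0$ does not vanish identically near $t=0$.

Throughout, $0<T<T^*$.

**Remark 1.** Both nonlinearities simulated in [1] are polynomials. By (8) and the usual Gronwall estimates, Assumption 2 always holds for small $T^*$, and it holds for every $T^*$ if $f$ is globally Lipschitz. If Assumption 3 fails, then $y\equiv0$ initially, and (5) fires every $h$ time units because $0\ge0$.

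### B. Extension of the Output to Complex Time

Let $F_s$ be the output that would result if the input were switched off at time $s$.

**Lemma 4.** Under Assumptions 1 and 2, there are $r_0,M_0,\kappa>0$, independent of $h$, with the following properties. For $s\in[0,T^*]$, the function $F_s$ extends continuously to
$$S_s=\{\operatorname{Re}\zeta\ge s,\ |\zeta-s|\le r_0\}$$
and holomorphically to its interior. It satisfies
$$F_s(s)=y(s),\qquad |F_s|\le M_0,\tag{9}$$
$$|F_{s'}(\zeta)-F_s(\zeta)|\le\kappa\int_s^{s'}y^\sharp(\theta)\,d\theta,\qquad s\le s',\ \zeta\in S_s\cap S_{s'}.\tag{10}$$
Also $|F_s|\le C\|\xi(s)\|$.

*Proof:* For $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le1$, the operators $e^{\zeta\mathscr A}$ are bounded by some $C_1\geq1$ on the complexifications of $\mathscr H$ and $\mathscr V$. They are strongly continuous there, and holomorphic for $\operatorname{Re}\zeta>0$. The spectral theorem gives $\|e^{\zeta\mathscr A}g-g\|\le C|\zeta|^{1/2}\|g\|_{\mathscr V}$. Since $\|g\|_\infty^2\le C\|g\|\|g\|_{\mathscr V}$, it follows that
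$$\|e^{\zeta\mathscr A}g-g\|_\infty\le C|\zeta|^{1/4}\|g\|_{\mathscr V}.$$

Real functions with $\|g\|_{\mathscr V}\le C_1R_0+1$ take values in a fixed compact interval, near which $f$ is holomorphic. On $\mathscr V$-bounded sets of functions with values close to that interval, composition with $f$ is holomorphic and bounded in $\mathscr V$. It is Lipschitz there in both norms.

For small $r_0$, the contraction principle therefore solves
$$\Phi_\zeta(g)=e^{\zeta\mathscr A}g+\zeta\int_0^1e^{(1-\theta)\zeta\mathscr A}f(\Phi_{\theta\zeta}(g))\,d\theta$$
for all such real $g$, among $\mathscr V$-valued functions continuous on $S_0$ and holomorphic inside. The solution satisfies $\Phi_\zeta(0)=0$ and
$$\|\Phi_\zeta(g)\|_{\mathscr V}\le C_1\|g\|_{\mathscr V}+1,\qquad\|\Phi_\zeta(g)-\Phi_\zeta(\hat g)\|\le2C_1\|g-\hat g\|.$$

Set $F_s(\zeta)=\mathscr C\Phi_{\zeta-s}(\xi(s))$. Only (10) remains to be checked. Uniqueness in real time and the identity theorem give
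$$F_s(\zeta)=\mathscr C\Phi_{\zeta-s'}\big(\Phi_{s'-s}(\xi(s))\big).$$
Gronwall's inequality gives $\|\xi(s')-\Phi_{s'-s}(\xi(s))\|\le C\int_s^{s'}|u|$. Now use the Lipschitz bound and (8). ∎

Note that $F_0=y^0$ does not depend on $h$. We decrease $r_0$ so that $\kappa r_0\le1/2$ and $r_0\le T^*$. Define
$$Y(\zeta)=F_{\operatorname{Re}\zeta}(\zeta),\qquad 0\le\operatorname{Re}\zeta\le T^*,\quad|\operatorname{Im}\zeta|\le r_0/2 .$$
By (9) and (10), $Y$ is continuous, bounded by $M_0$, and equal to $y$ on the real axis. Its distributional derivative $\bar\partial Y$ is a function satisfying
$$|\bar\partial Y(\zeta)|\le\kappa\,y^\sharp(\operatorname{Re}\zeta).\tag{11}$$

To see this, take a partition $(s_j)$ and use $F_{s_j}$ on the strip $s_j\le\operatorname{Re}\zeta<s_{j+1}$. The $\bar\partial$-derivative of this approximation is carried by the lines $\operatorname{Re}\zeta=s_j$, with density $\frac12(F_{s_j}-F_{s_{j-1}})$. The approximations converge uniformly to $Y$ as the mesh tends to zero, so (10) yields (11).

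## IV. Transmission Count Analysis

### A. Local Polynomial Approximation of the Output

The threshold in (5) is relative. An approximation must therefore have small relative error, even close to zeros of the output.

**Theorem 1.** Let $\ell\ge h$ and $r=100\ell$, and put
$$D=\{|\zeta-t_*|<r\},\qquad J=[t_*,t_*+\ell],\qquad I=[t_*-2\ell,t_*+2\ell].$$
Let $y:[t_*-r-h,t_*+r]\to\mathbb R^{n_y}$ and $Y:\overline D\to\mathbb C^{n_y}$ be continuous and bounded by $M$. Suppose that $Y=y$ on the real diameter and that (11) holds in $D$. Let $\eta$, $\mu$ and an integer $n$ satisfy
$$800\kappa\ell\le\eta\le\frac1{120},\qquad0<\mu\le\max_J|y|,\qquad n\ge\ln\frac{8M}{\eta\mu}.$$
Then there are a real vector polynomial $q$ of degree at most $n$, with $\max_I|q|\ge\mu/2$, and a union $E$ of at most $C_0n$ intervals of length $h$, such that
$$q(t)\ne0,\qquad|y(t)-q(t)|\le14\eta|q(t)|,\qquad t\in J\setminus E.\tag{12}$$
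The constant $C_0$ depends only on $n_y$.

*Proof:* See the Appendix. ∎

The admissible length $\ell$ does not shrink as $n$ grows. This allows the theorem to be used near $t=0$, where $n$ is large.

**Proposition 1.** In Theorem 1, suppose also that $\eta\le\sigma/120$.

(i) An increasing sequence with gaps at least $h$ that satisfies (6) has at most $Cn\ln(e+\ell/(nh))$ points in $J$. Here $C$ depends only on $\sigma$ and $n_y$.

(ii) If $C_0nh\le\ell/4$, then $|y|\ge200^{-n}\mu/4$ somewhere in the right half of $J$.

*Proof:* (i) The set $E$ contains at most $Cn$ points of the sequence. Let $t<t'$ be consecutive points, both in $J\setminus E$. Suppose that $|q(t')-q(t)|\le\frac\sigma4|q(t)|$. Since $14\eta\le\sigma/8$, (12) gives
$$|y(t')-y(t)|\le\tfrac{17}{32}\sigma|q(t)|<\tfrac{21}{32}\sigma|q(t)|\le\sigma|y(t')|,$$
contrary to (6). By Lemma 2, therefore, $t\in B_\rho$ whenever $t'-t\le\gamma\rho$, where $\gamma=\frac12\ln(1+\sigma/4)$.

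The pairs with $g\le t'-t<2g$ thus have $g$-separated left endpoints in $B_{2g/\gamma}$. There are at most $Cn$ of them. Sum over $g=h,2h,4h,\dots$ below $\ell/n$. At most $n$ further pairs have a gap of at least $\ell/n$.

(ii) By Lemma 1, $|q|>200^{-n}\mu/2$ on $J$ outside a set of measure $32\ell/200$. This set and $E$ cannot cover an interval of length $\ell/2$. At an uncovered point, $|y|\ge|q|/2$. ∎

### B. Transmissions After the Initial Layer

**Theorem 2.** Under Assumptions 1–3, there is $C$ such that, for all small $h$ and all $\tau\in(0,T]$,
$$N_h[\tau,T]\le\frac C\tau\ln\Big(e+\frac{\tau^2}h\Big).\tag{13}$$

*Proof:* We first bound the output from below. Let $s\ge0$, $\ell\ge2h$ and $s+\ell<x\le r_0/2$. Put $\mu=\max_{[s,s+\ell]}|y|$ and $s'=s+\ell/2$. Comparing $F_{s'}(t)$ with $F_t(t)=y(t)$ in (10) gives
$$|F_{s'}(t)|\le2\mu,\qquad s'\le t\le s+\ell.\tag{14}$$
Apply Lemma 3 in the disk with diameter $(s',r_0)$, and compare $F_{s'}(x)$ with $F_0(x)$. This gives
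$$|F_0(x)|\le\kappa M_0(s+\ell)+M_0(2\mu/M_0)^{\ell/(2\pi x)}.\tag{15}$$
The inequality is trivial if $2\mu>M_0$.

Fix $x$ with $F_0(x)\ne0$, and then $s_0<x$ with $\kappa M_0s_0\le|F_0(x)|/2$. By (15),
$$\max_{[s,s+\ell]}|y|\ge e^{-C/\ell}\qquad\text{if }[s,s+\ell]\subset[0,s_0]\text{ and }\ell\ge2h.\tag{16}$$

Take $\eta=\sigma/120$, and fix $0<s_1\le\min(s_0/2,T)$ with $4\kappa s_1\le\eta$. For $400h\le t_*\le s_1$, Theorem 1 applies with $\ell=t_*/200$ and, by (16), with $n\asymp1/t_*$. Proposition 1(i) gives
$$N_h[t_*,1.005\,t_*]\le\frac C{t_*}\ln\Big(e+\frac{t_*^2}h\Big).$$
For $400h\le\tau\le s_1$, summation over $t_*=1.005^j\tau$ bounds $N_h[\tau,s_1]$ by the right side of (13).

Next fix $\ell=\min(s_1,T^*-T)/200$. Cover $[s_1,T]$ by finitely many intervals
$$J_i=[s_1+i\ell/2,\ s_1+i\ell/2+\ell].$$
By (16), $\max_{J_0}|y|$ has a positive lower bound independent of $h$. If $J_i$ has such a bound, Theorem 1 applies to it with $n$ independent of $h$. Proposition 1(ii) then gives such a bound on $J_{i+1}$ for small $h$. By induction and Proposition 1(i),
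$$N_h[s_1,T]\le C\ln(1/h).$$

Considering $\tau\le h^{1/4}$ and $\tau>h^{1/4}$ separately shows that this term is also bounded by the right side of (13). Finally, for $\tau<400h$, (13) follows from $N_h[0,T]\le T/h+1$. ∎

**Remark 2.** The proof uses only (6), the spacing $h$, (9), (10), and a lower bound for $|F_0(x)|$ at one fixed $x$. Its constants are uniform over families that share these data.

**Remark 3.** The logarithm is needed, by the mechanism behind the Zeno behavior in [2], [8]. Assumption 2 and (8) give $|y(t)-y(s)|\le C|t-s|^{1/2}$. Together with (7), this yields
$$|y(t)-y(t_k)|\le\sigma|y(t)|+C\sqrt h,\qquad t_k\le t\le t_{k+1}.$$
Suppose that $|y(t')|\ge\mu$ for a fixed $\mu>0$, and that $y(t'')=0$ for some $t''>t'$. Iterating backward over the $N$ events in $(t',t'']$ gives $(1-\sigma)\mu\le C2^N\sqrt h$. Hence $N\ge\frac12\log_2(1/h)-C$. By Gronwall's inequality, this situation occurs for all small gains if a scalar $y^0$ changes sign in $(\tau,T)$.

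The slow–fast decomposition makes the upper bound uniform in time. We use the cone argument of inertial manifold theory [21].

**Theorem 3.** Let Assumptions 1–3 hold with $T^*=\infty$. Suppose that $\|\xi(t)\|\to0$ as $t\to\infty$, uniformly for small $h$, and that $\mathscr C\phi_j\ne0$ for all $j$. Then, for every $\tau>0$,
$$\sup_{t\ge\tau}N_h[t,t+1]=O(\ln(1/h)).$$

*Proof:* There is $\beta>0$ such that $\|f(\xi)+bu\|\le\beta\|\xi\|^\sharp$. Let $\xi^{\rm s}$ be the projection of $\xi$ on the first $m$ modes, and put $\xi^{\rm f}=\xi-\xi^{\rm s}$. The spectral gaps are unbounded and $\xi_0\neq0$. We can thus fix $m$ with
$$\lambda_m-\lambda_{m+1}\ge6\beta,\qquad\|\xi^{\rm f}(0)\|<\|\xi^{\rm s}(0)\|.$$

As long as $\|\xi\|^\sharp<3\|\xi^{\rm s}\|$, which holds initially,
$$\frac d{dt}\|\xi^{\rm s}\|\ge(\lambda_m-3\beta)\|\xi^{\rm s}\|,\qquad\frac d{dt}\|\xi^{\rm f}\|\le\lambda_{m+1}\|\xi^{\rm f}\|+3\beta\|\xi^{\rm s}\|.$$
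The ratio $Q=\|\xi^{\rm f}\|/\|\xi^{\rm s}\|$ then satisfies $\dot Q\le3\beta(1-Q)$, so $Q\le1$. For small $h$ it follows that
$$\|\xi\|^\sharp\le\sqrt2\,e^{(|\lambda_m|+3\beta)h}\|\xi^{\rm s}\|\le2\|\xi^{\rm s}\|.$$
By continuity these estimates persist for all time. Thus $\ln\|\xi^{\rm s}\|$ is uniformly Lipschitz, and $\|\xi\|$ changes by at most a fixed factor on any unit interval.

Take $\eta=\sigma/120$ and a small fixed $\ell$. On the set $\|g^{\rm s}\|=1$, $\|g^{\rm f}\|\le1$, the quantity
$$\max_{0\le\theta\le\ell/2}\big|\mathscr Ce^{\theta(\mathscr A+f'(0))}g\big|$$
has a positive infimum. Otherwise a weak limit $g\ne0$ would make $\sum_j\langle g,\phi_j\rangle e^{\lambda_j\theta}\mathscr C\phi_j$ vanish on an interval. This is impossible by uniqueness of Dirichlet series.

By the proof of Lemma 4, $\|\Phi_\theta(\xi(s))\|_\infty\le C\|\xi(s)\|^{1/2}$. Hence, as $s\to\infty$,
$$F_s(s+\theta)=\mathscr Ce^{\theta(\mathscr A+f'(0))}\xi(s)+o(\|\xi(s)\|),$$
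uniformly in $h$ and $\theta\le\ell/2$. Estimate (14) holds at every starting time. For large $t_*$, it allows $\mu=\|\xi(t_*)\|/C$ in Theorem 1, while Lemma 4 allows $M=C\|\xi(t_*)\|$. So $n$ is independent of $t_*$ and $h$, and Proposition 1(i) applies. Theorem 2 covers the remaining bounded range of times. ∎

### C. The Square-Root Law

By (13), the events after time $X\sqrt h$ contribute little on the scale $h^{-1/2}$ when $X$ is large. It remains to count those at times of order $\sqrt h$. Define
$$a=-\limsup_{t\downarrow0}t\ln|y^0(t)|,\qquad\nu(x)=\min\Big(1,\frac a{Lx^2}\Big).$$

**Theorem 4.** Under Assumptions 1–3, $0\le a<\infty$ and
$$\boxed{\ \lim_{h\to0}\sqrt h\,N_h[0,T]=2\sqrt{a/L}.\ }\tag{17}$$
Moreover, $\sqrt h\,N_h[0,X\sqrt h]\to\int_0^X\nu(x)\,dx$ for every $X>0$. These limits do not depend on $K$, $b$ or $\Lambda$.

*Proof: Step 1: Removal of the flat factor.* Since $y^0$ is bounded, $a\ge0$. The function $F_0(1/w)$ is bounded by $M_0$ on $\operatorname{Re}w\ge1/r_0$. For $0\le a'<a$, the function $e^{a'w}F_0(1/w)$ has exponential type, and it is bounded on the boundary line and on the real ray. The Phragmén–Lindelöf principle [20], applied in the two quadrants and then in the half-plane, gives
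$$|F_0(\zeta)|\le M_0\exp\big[-a'(\operatorname{Re}(1/\zeta)-1/r_0)\big]$$
in the disk $\Delta$ with diameter $(0,r_0)$. Assumption 3 therefore forces $a<\infty$, and the estimate holds with $a'=a$.

By (10),
$$\max_{[0,t]}|y|\le Ce^{-a/t}+\kappa t\max_{[0,t]}|y|.$$
Thus $\tilde y(t)=e^{a/t}y(t)$ is bounded on $(0,r_0)$, uniformly in $h$. Put $\tilde F_s=e^{a/\zeta}F_s$ and $\tilde Y=e^{a/\zeta}Y$. For $0<\theta\le\operatorname{Re}\zeta$,
$$|e^{a/\zeta}|\,y^\sharp(\theta)\le e^{a/\theta}y^\sharp(\theta)\le\tilde y^\sharp(\theta).$$
Consequently (9)–(11) hold for the new functions inside $\Delta$, with a constant $M_1$ in place of $M_0$. So does (15), whose proof stays inside $\Delta$.

*Step 2: The remaining factor has low degree.* Fix $x>0$ and $0<\delta\le x/200$. Put
$$t_*=x\sqrt h,\qquad\ell=\delta\sqrt h,\qquad J=[t_*,t_*+\ell],\qquad\mu=\max_J|\tilde y|.$$
Suppose that $\mu\le e^{-\gamma/\ell}$ along a sequence $h\to0$, for some $\gamma>0$. Passing to the limit in (15) gives
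$$e^{a/t}|y^0(t)|\le M_1e^{-\gamma/(2\pi t)},\qquad0<t\le r_0/2.$$
This contradicts the definition of $a$.

Theorem 1 therefore applies to $\tilde y$ with $\eta=800\kappa\ell\to0$ and $n=o(h^{-1/2})$. Let $q$ and $E$ be as in that theorem, and take $\rho=h(n\sqrt h)^{-1/2}$. Then $\rho/h\to\infty$ and $n\rho=o(\sqrt h)$.

Fix $A>1$. Let $Z$ be the closed $Ah$-neighborhood of $E\cup B_\rho\cup\{t_*+\ell\}$. It consists of $O(n)$ intervals of total length $o(\sqrt h)$, so it contains $o(h^{-1/2})$ events.

For $t\in J\setminus Z$ and $0\le\theta\le A$, (2) and (12) give $y(t)\ne0$ and $\tilde y(t+\theta h)=\tilde y(t)+o(|\tilde y(t)|)$. Hence, uniformly in such $t$ and $\theta$,
$$y(t+\theta h)=e^{a\theta h/t^2}y(t)+o(|y(t)|),\tag{18}$$
$$\frac{|y(t+\theta h)-y(t)|}{|y(t+\theta h)|}=1-e^{-a\theta h/t^2}+o(1).\tag{19}$$

*Step 3: The local count.* We claim that
$$\delta\,\nu(x+\delta)\le\liminf_{h\to0}\sqrt h\,N_h(J)\le\limsup_{h\to0}\sqrt h\,N_h(J)\le\delta\,\nu(x).\tag{20}$$

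If $a=0$, then by (19) every event in $J\setminus Z$ is followed by a gap of at least $Ah$. The upper limit is at most $\delta/A$, and $A$ is arbitrary.

If $a>0$, choose $A>1/\nu(x+\delta)$ so large that
$$e^{a(A-1)/(x+\delta)^2}>\frac{1+\sigma}{1-\sigma}.$$
Since $\sigma=1-e^{-L}$, (5) and (19) give
$$t_{k+1}-t_k=h\Big(\frac1{\nu(t_k/\sqrt h)}+o(1)\Big),\qquad t_k\in J\setminus Z.\tag{21}$$
These inter-event intervals are disjoint and lie in $J$. This proves the upper bound in (20).

For the lower bound, note that $[t,t+Ah]$ contains an event whenever $t\in J\setminus Z$. Otherwise (7), applied to the last event $t_k<t$, would give
$$(1-\sigma)|y(t+Ah)|\le|y(t_k)|\le(1+\sigma)|y(t+h)|,$$
contrary to (18) and the choice of $A$.

Each of the $O(n)$ components of $J\setminus Z$ is thus covered by intervals of type (21), except for an initial piece of length $O(h)$. These intervals have total length at least $\ell-o(\sqrt h)$. This proves (20).

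*Step 4: Summation.* Riemann sums in (20) show that, for $0<X_1<X_2$,
$$\sqrt h\,N_h[X_1\sqrt h,X_2\sqrt h]\to\int_{X_1}^{X_2}\nu(x)\,dx .$$
The waiting time and Theorem 2 give
$$\sqrt h\,N_h[0,X_1\sqrt h]\le X_1+\sqrt h,\qquad\sqrt h\,N_h[X_2\sqrt h,T]\le\frac{C\ln(e+X_2^2)}{X_2}.$$
Let $X_1\to0$, and then $X_2\to\infty$. Since $\int_0^\infty\nu=2\sqrt{a/L}$, both limits follow. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\mathscr A=\alpha\,\partial_p^2$ with Dirichlet conditions. Suppose that the output is scalar, and that $c$ and $\xi_0$ are nonnegative and nonzero. If $d$ is the distance between their essential supports, then
$$\lim_{h\to0}\sqrt h\,N_h[0,T]=\frac d{\sqrt{\alpha L}}.$$

*Proof:* For small $t$, the uncontrolled solution satisfies a linear equation with the bounded potential $f(\xi)/\xi$. By comparison,
$$e^{-Ct}\mathscr Ce^{t\mathscr A}\xi_0\le y^0(t)\le e^{Ct}\mathscr Ce^{t\mathscr A}\xi_0 .$$
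In particular, Assumption 3 holds.

The Dirichlet heat kernel is at most $(4\pi\alpha t)^{-1/2}e^{-(p-p')^2/(4\alpha t)}$. By the method of images, its ratio to this Gaussian tends to one uniformly on compact subsets of $(\alpha_1,\alpha_2)^2$. For each $\delta>0$, there are two interior compact sets of positive measure, on which $c$ and $\xi_0$ respectively are positive, with all mutual distances at most $d+\delta$. Hence $t\ln y^0(t)\to-d^2/(4\alpha)$, and (17) applies. ∎

**Remark 4.** If $y(0)\ne0$, the Hölder bound in Remark 3 excludes events from a fixed interval $(0,\tau]$. The whole count is then $O(\ln(1/h))$. When $a>0$, the leading term is produced by exponentially small outputs, so exact measurement and a purely relative threshold are essential to (17).

### D. Comparison With Galerkin/NN Models

Consider the reduced model
$$\dot\xi^{\rm s}=A_m\xi^{\rm s}+f_m(\xi^{\rm s})+B_mu,\qquad y^{\rm s}=C_m\xi^{\rm s}.\tag{22}$$
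Here $A_m$, $B_m$, $C_m$ and the initial state are obtained by projection on the first $m$ modes. The map $f_m$ is real analytic. It may be the projected nonlinearity, or a sigmoidal network of any width as in [1]. Let $N_h^m$ count the events when (4) and (5) act on $y^{\rm s}$.

**Theorem 5.** (i) Fix $m$ and $f_m$, and suppose that (22) satisfies the analogues of Assumptions 2 and 3. Then $N_h^m[0,T]=O(\ln(1/h))$.

(ii) Let $f$ be linear, let $f_m$ be its projection, and let the PDE satisfy Assumption 3. There are $m_0$ and $C$ such that, for small $h$,
$$N_h^m[0,T]\le Cm\ln\Big(e+\frac1{m^2h}\Big),\qquad m_0\le m\le h^{-1/2}.$$
In particular, $\sqrt h\,N_h^m[0,T]\to0$ whenever $m_0\le m=o(h^{-1/2})$.

*Proof:* (i) Continue the solution to a fixed short interval $[-\tau,0]$ with $u=0$. Inequality (8) remains valid. The local holomorphic flow of (22) gives (9) and (10), with $-\tau$ as the initial time. By analyticity, the uncontrolled output does not vanish identically near $-\tau$. Apply Theorem 2 in the form of Remark 2.

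(ii) For linear $f$, Gronwall's inequality in $\mathscr H$ and the spectral theorem give (9) and (10) uniformly in $m$. Also, $F_0(x)\to y^0(x)$ as $m\to\infty$. By Remark 2, (13) and (16) hold uniformly for $m\ge m_0$. Taking $\tau=1/m$ gives the required bound on $[1/m,T]$.

The function $F_0$ of the model is entire. Extend the output and $Y$ to $\operatorname{Re}\zeta<0$ by $F_0$, which preserves (11). Use Theorem 1 with $t_*=0$, $\ell=1/m$ and $\eta=\sigma/120$, increasing $m_0$ if necessary. Since $|\lambda_m|\le Cm^2$, we may take $M=e^{Cm}$. By (16), we may take $\mu=e^{-Cm}$. Thus $n\asymp m$, and Proposition 1(i) gives the bound on $[0,1/m]$. ∎

When $a>0$, these models therefore predict a vanishing fraction of the transmissions of the PDE.

## V. Examples

**Example 1.** Take the catalytic rod equation of [1],
$$\xi_t=\xi_{pp}+1.65\,\xi+1.5\,\xi^2+b(p)u,\qquad\xi(0,t)=\xi(\pi,t)=0,$$
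with $\epsilon=0.01$. Let $c$ be the indicator of $[0,\pi/4]$, and let $\xi_0\in H_0^1$ be nonnegative with support $[3\pi/4,\pi]$. For any $b$ and $K$, and any horizon allowed by Assumption 2, Corollary 1 gives
$$\sqrt h\,N_h[0,T]\to\frac{\pi}{2\sqrt{\ln(10/9)}}\approx4.84 .$$
By Theorem 4, asymptotically half of the events occur before time $\sqrt{ah/L}\approx2.42\sqrt h$, at the maximal rate $1/h$.

**Example 2.** We construct a $C^\infty$ nonlinearity for which $N_h[0,T]\ge1/(Ch\ln(1/h))$ for small $h$, whatever $b$, $K$ and $\epsilon\in(0,1)$ are. Take $\mathscr A=\partial_p^2$ on $[0,\pi]$ with Dirichlet conditions, and
$$c=\sin5p,\qquad\xi_0=\tfrac18(9\sin p+\sin3p),\qquad f(x)=\tfrac12x+g(x).$$
For $g=0$ and $u=0$, the solution is
$$\xi^{\rm lin}=\tfrac18\big(9e^{-t/2}\sin p+e^{-17t/2}\sin3p\big).$$
Its maximum $X(t)$ is attained only at $\pi/2$, with $X(0)=1$ and $X'(0)=1/2$.

For large $j$, put $\tau_j=1/\ln j$ and choose $X(\tau_{j+1})<x_j<x_j'<X(\tau_j)$. Let $\chi_j$ be smooth and nondecreasing, equal to $0$ below $x_j$ and to $1$ above $x_j'$. Let $v_j>0$ be the area of $\{(p,t):0\le t\le\tau_j,\ \xi^{\rm lin}\ge x_j'\}$.

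Set $g=\sum_jA_j\chi_j$. Choose $A_j>0$ decreasing so quickly that $g\in C^\infty$, $0\le g'\le1/4$, and
$$G_j:=\sum_{i>j}A_i<\min\Big(\frac{A_jv_j}j,\ \frac{x_j-X(\tau_{j+1})}2\Big).$$
Then $f$ has Lipschitz constant at most $3/4$. So Assumption 2 holds, and the uncontrolled plant is exponentially stable.

The uncontrolled solution satisfies $\xi^0\ge\xi^{\rm lin}$. On $[0,\tau_{j+1}]$, as long as $\xi^0\le x_j$, we have $g(\xi^0)\le G_j$ and hence $\xi^0\le\xi^{\rm lin}+2G_j<x_j$. These bounds therefore hold on the whole interval.

For small $t$, the function $g(\xi^0)$ is supported where $\sin5p\ge1/2$. Also,
$$\dot y^0=-\tfrac{49}2y^0+\int_0^\pi g(\xi^0)\sin5p\,dp,\qquad y^0(0)=0.$$
It follows that $y^0(\tau_j)\ge A_jv_j/C$, while $\max_{[0,\tau_{j+1}]}|y^0|\le\pi G_j$.

Let $\bar y(t)=\max_{[0,t]}|y|$. By (8) and Gronwall's inequality, $|y(t)-y^0(t)|\le Ct\,\bar y(t)$. For small $t$, the running maxima of $|y|$ and $|y^0|$ thus agree within a factor of two. Hence $\bar y(\tau_j)/\bar y(\tau_{j+1})\to\infty$, uniformly in $h$.

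If $[\tau_{j+1}-h,\tau_j]$ contained no event, (7) would bound this ratio by $1/(1-\sigma)$. So that interval contains an event for every large $j$. For $j\ge1/h$ we have $\tau_j-\tau_{j+1}\le h$. Every closed interval of length $3h$ in $[0,\tau_{\lceil1/h\rceil}]$ therefore contains an event, which proves the claim.

## VI. Conclusion

Under Assumptions 1–3 and without disturbance, the switching trigger makes $(2\sqrt{a/L}+o(1))h^{-1/2}$ transmissions on a parabolic PDE. Only $O(\ln(1/h))$ of them occur between any fixed positive time and $T$. The leading term is determined by the threshold and the flatness of the uncontrolled output, and it is absent from the reduced models of Theorem 5. Explicit constants in the logarithmic bounds, and extensions to boundary sensing and actuation, remain open.

## Appendix: Proof of Theorem 1

Call a positive function $W$ on $\mathbb R$ a *gauge* if $W=\sup_{R\in\mathcal F}|R|$ for a bounded family $\mathcal F$ of real polynomials of degree at most $n$. Gauges are continuous. If $W$ is a gauge, so are its positive multiples, $W^\sharp$, and $\max(W,|q|)$ for any real vector polynomial $q$ of degree at most $n$. Put $I_0=[t_*-r/2,t_*+r/2]$.

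*Step 1: One approximation.* Suppose that $W$ is a gauge and $|y|\le W$ on $I_0$. We find a gauge $W^+$ and a real vector polynomial $q$ of degree at most $n$ such that
$$|y-q|\le\eta W^+\ \text{ on }I_0,\qquad W^+=W^\sharp\ \text{ on }I.\tag{23}$$

Some member $R$ of the family defining $W$ has $\max_I|R|\ge\mu/2$. Take the points $x_j$ of Lemma 1 for $R$, and set
$$P(\zeta)=\frac\mu2\prod_{j=1}^n\frac{\zeta-x_j}{8\ell}.$$
Then $|P|\le W$ on $I$, and
$$|P(\zeta)|\ge\frac\mu2\Big(\frac{23}8\Big)^n\ge\frac{4M}\eta,\qquad|\zeta-t_*|\ge r/4.\tag{24}$$

Let $W^+=\max(W^\sharp,|P|)$, which equals $W^\sharp$ on $I$. We have $y^\sharp\le W^+$ on the whole real diameter of $D$. Within distance $r/4$ of $t_*$ this follows from $|y|\le W$, and elsewhere from (24).

For $t\in I_0$, the Cauchy–Pompeiu formula [13] gives
$$y(t)=\frac1{2\pi i}\oint_{\partial D}\frac{Y(\zeta)}{\zeta-t}\,d\zeta-\frac1\pi\iint_D\frac{\bar\partial Y(\zeta)}{\zeta-t}\,dA.\tag{25}$$
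If $R_\zeta$ is a polynomial of degree at most $n$ with $R_\zeta(\zeta)\ne0$, then
$$\frac1{\zeta-t}=\frac{R_\zeta(\zeta)-R_\zeta(t)}{(\zeta-t)R_\zeta(\zeta)}+\frac{R_\zeta(t)}{(\zeta-t)R_\zeta(\zeta)}.\tag{26}$$
The first term is a polynomial in $t$ of degree less than $n$. We choose $R_\zeta$ so that the second term contributes little to (25).

On $\partial D$, take $R_\zeta=P$. By (24) and $|\zeta-t|\ge r/2$, the contribution is at most $\frac\eta2|P(t)|$.

For the area integral, use compactness to select finitely many members of the family defining $W^+$ whose largest modulus is at least $W^+/2$ on the closed diameter. For nonreal $\zeta\in D$, take the first of them with $|R(\operatorname{Re}\zeta)|\ge W^+(\operatorname{Re}\zeta)/2$. Reflect across $\mathbb R$ those of its roots that lie on the same side as $\zeta$, and call the result $R_\zeta$. This choice is measurable and takes finitely many values.

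Each root of $R_\zeta$ is at least as far from $\zeta$ as from $\operatorname{Re}\zeta$. Therefore
$$|R_\zeta|\le W^+\ \text{ on }\mathbb R,\qquad|R_\zeta(\zeta)|\ge\tfrac12W^+(\operatorname{Re}\zeta).$$
By (11), the contribution is at most
$$\frac{2\kappa}\pi W^+(t)\iint_D\frac{dA}{|\zeta-t|}\le4\kappa rW^+(t)\le\frac\eta2W^+(t).$$
Let $q$ be the real part of the polynomial produced by the first term of (26). This proves (23).

*Step 2: Iteration.* Start from $W_0=M$. Given $W_k$, obtain $q_k$ and $W_k^+$ from Step 1, and put
$$W_{k+1}=\max(2|q_k|,\,2\eta W_k^+).$$
By (23), $|y|\le W_{k+1}$ on $I_0$, so the iteration continues. On $I$, (23) also gives
$$W_{k+1}\le2|y|+2\eta W_k^\sharp.$$

Write $y_j(t)=\max_{[t-jh,t]}|y|$. By induction, whenever $[t-kh,t]\subset I$,
$$\eta W_k^\sharp(t)\le\sum_{j=1}^k(2\eta)^jy_j(t)+\eta(2\eta)^kM .$$
Take $k=\lfloor\ell/h\rfloor\ge\ell/(2h)$ and $q=q_k$. Since $2\eta\le e^{-4}$, on $J'=[t_*-\ell,t_*+\ell]$ we obtain
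$$|y-q|\le\sum_{j=1}^k(2\eta)^jy_j+\eta Me^{-2\ell/h}.\tag{27}$$

*Step 3: Passage to a relative error.* For a continuous function $g$ on $J'$, define
$$g^*(t)=\max\Big\{Me^{-(t-t_*+\ell)/h},\ \max_{t_*-\ell\le s\le t}e^{-(t-s)/h}|g(s)|\Big\}.$$
Then $y_j\le e^jy^*$; the first entry of the maximum accounts for points to the left of $J'$. Also $Me^{-2\ell/h}\le y^*$. Hence (27) gives
$$|y-q|\le\Big(\frac{2e\eta}{1-2e\eta}+\eta\Big)y^*\le7\eta y^*.$$
Since $e^{-(t-s)/h}y^*(s)\le y^*(t)$ for $s\le t$, it follows that $y^*\le q^*+7\eta y^*$. Thus
$$y^*\le2q^*,\qquad|y-q|\le14\eta q^*\qquad\text{on }J'.\tag{28}$$

If $\ell\le nh$, the theorem is trivial: cover $J$ by $E$, and replace $q$ by a constant of norm $\mu$.

Otherwise $Me^{-\ell/h}<Me^{-n}<\mu/2$. Evaluating (28) at a maximum point of $|y|$ on $J$ gives $\max_I|q|\ge\mu/2\ge Me^{-n}$. By Lemma 1, the set $\{t\in J:|q(t)|\le Me^{-\ell/h}\}$ is covered by $n$ intervals of total length at most
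$$32\,\ell\,e^{1-\ell/(nh)}\le32\,nh .$$

Let $E$ be a union of at most $C_0n$ intervals of length $h$ covering this set and $B_{2h}$. For $t\in J\setminus E$, Lemma 2 gives $|q(s)|\le e^{|s-t|/h}|q(t)|$ for all $s$. Hence $q^*(t)=|q(t)|>0$, and (28) yields (12). ∎
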